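\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Observable Perfect Equilibrium in Two-Player Zero-Sum Games:\\ A Short Proof by Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A game can have many Nash equilibria that differ only in how they answer an opponent's mistake. Ganzfried introduced observable perfect equilibrium to choose among them. For finite two-player zero-sum games with perfect recall, he showed that one exists and that, given rational data, the observing player's strategy can be computed in polynomial time. He also showed that it is unique in a small poker game where four other refinements keep a continuum of equilibria. We give a simpler proof of these results. In the same class of games, one application of linear programming duality describes the entire set of observable perfect equilibria. Existence is then immediate, and computation takes two ordinary linear programs with no trembling parameter. The poker analysis reduces to one identity, which also gives the selected calling probability for all positive integer stack and bet sizes.
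\end{abstract}

\section{Introduction}
\label{se:intro}

An agent that follows a Nash equilibrium may see its opponent take an action that the equilibrium rules out. Many replies can be consistent with equilibrium at that point, and the agent needs a principle for choosing one. The classical refinements give every action a small probability of being played by mistake. Ganzfried's \emph{observable perfect equilibrium} (OPE)~\cite{Ganzfried23} requires only that the observed play have a small total probability, summed over the private information the opponent might hold.

The main result of~\cite{Ganzfried23} has three parts, numbered here as in the arXiv version.
\begin{itemize}
\item Every finite two-player zero-sum game with perfect recall has an OPE (Corollary~2), and OPE refines Nash equilibrium (Proposition~1).
\item In such a game with rational data, an OPE strategy for the observing player can be computed in polynomial time (Proposition~3 and the paragraph after it).
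\item In the no-limit clairvoyance game with stack 2, the unique OPE after a bet of 1 calls with probability $\frac59$, while four other refinements keep every Nash equilibrium (Propositions~5--8 and Corollary~3).
\end{itemize}
The original algorithm takes a limit of solutions to a linear program that depends on a tremble $\epsilon$. Its analysis bounds the basic solutions by Cramer's rule and then calls on the theory of trembling linear programs~\cite{Farina18}. The value $\frac59$ is verified separately, by constructing equilibria of the perturbed poker games and excluding all other limits by cases. We know of no later proof, and a recent overview of polynomial-time refinements~\cite{Ganzfried26} refers to the original algorithm.

We prove all three parts. The key point is that the observer's strategy can be held fixed as $\epsilon\to0$, while the opponent trembles along a straight line. The strategy and the tremble come from the primal and dual solutions of a single linear program in which $\epsilon$ does not occur. Trembling linear programs are then unnecessary, and $\frac59$ is found without solving any perturbed poker game.

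The ideas have precedents. Choosing an optimal strategy that maximizes the smallest gain from the opponent's mistakes is the principle of Dresher's procedure~\cite{Dresher61}, which Miltersen and S{\o}rensen carried to game trees~\cite{Miltersen08}. Our program resembles one round of that procedure, with weights given by the observation. A related objective is used in max-margin subgame solving~\cite{Moravcik16}. Ganzfried himself notes, after establishing the value $\frac59$, that it has such a maximin interpretation. We prove the maximin description in general and deduce the example from it. It is also classical that a small perturbation of the objective of a linear program acts as a tie-breaker~\cite{Mangasarian79}. That fact offers another route from Ganzfried's program to a two-stage algorithm, but we do not use it.

We use the following standard material. In a zero-sum game a strategy is \emph{optimal} if it guarantees the value. When both players have optimal strategies, as they do in a finite game by the minimax theorem, the Nash equilibria are exactly the pairs of optimal strategies. A feasible and bounded linear program and its dual attain the same optimum, and with rational data both can be solved in polynomial time~\cite{Schrijver86}.

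We also use the \emph{sequence form} of a finite two-player game with perfect recall~\cite{Koller96}. The \emph{realization plan} of a mixed strategy lists, for each sequence of the player's own actions, the probability that the strategy prescribes all of them. This linear map takes player $i$'s mixed strategies onto a polytope $\{\mathbf{x}_i\ge\mathbf{0}:\mathbf{F}_i\mathbf{x}_i=\mathbf{f}_i\}$, and player 2's payoff is $\mathbf{x}_2^T\mathbf{A}_2\mathbf{x}_1$. These data are computable in time polynomial in the size of the game tree. In the zero-sum case, the primal and dual solutions of one polynomial-size linear program give the value and optimal plans for both players.

Finally, the poker comparison involves four refinements, each a limit of behavioral profiles. As in~\cite{Ganzfried23}, different trembles may vanish at different rates.
\begin{itemize}
\item An \emph{extensive-form trembling-hand perfect equilibrium} (EFTHPE)~\cite{Selten75} is a limit of equilibria of games with vanishing positive lower bounds on all action probabilities.
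\item A \emph{quasi-perfect equilibrium} (QPE)~\cite{vanDamme84} is a limit of completely mixed profiles against which each player's limit strategy is optimal at each of that player's information sets.
\item A \emph{one-sided quasi-perfect equilibrium} (OSQPE)~\cite{Farina21}, with player 2 as the machine, is a limit as $\epsilon\to0$ of profiles in which player 2 best responds, while player 1 is completely mixed and gives each inferior action probability at most $\epsilon$.
\item An \emph{extensive-form proper equilibrium}~\cite{vanDamme83} is a limit as $\epsilon\to0$ of \emph{$\epsilon$-proper} profiles. These are completely mixed, and at each information set an action has at most $\epsilon$ times the probability of any strictly better action.
\end{itemize}

\section{Observable Perfect Equilibrium}
\label{se:ope}

Let $G$ be a finite two-player game with perfect recall. An \emph{observation} is a nonempty set of player 1's sequences, namely those consistent with what player 2 has seen. Let $\mathbf{c}$ be its indicator vector.

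\begin{definition}[\cite{Ganzfried23}]
The game $G_\epsilon$ is $G$ with player 1 restricted to plans satisfying $\mathbf{c}^T\mathbf{x}_1\ge\epsilon$. An \emph{observable perfect equilibrium} is a limit, in realization plans, of Nash equilibria of games $G_{\epsilon_k}$ with $\epsilon_k\to0^+$.
\end{definition}

It is convenient to work with mixed strategies, written $x$ for player 1 and $y$ for player 2. For a pure strategy $s$ of player 1, let $d_s$ count the sequences in the observation that $s$ prescribes. Then $d\ge0$, $d\ne0$, and the restriction reads $d^Tx\ge\epsilon$. We call such an $x$ \emph{legal}. Taking the limits in mixed strategies gives the same OPEs: convergent mixed strategies have convergent plans, and any preimages of convergent plans have a convergent subsequence.

\begin{theorem}
\label{th:main}
Let $G$ be a finite two-player zero-sum game with perfect recall, and fix an observation. Let $M$ be player 2's payoff matrix, with rows indexed by player 1's pure strategies and the value $v$ subtracted from each entry. The linear program
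\begin{equation}
\label{eq:primal}
\max_{y,w}\ w\qquad\text{s.t.}\qquad My\ge wd,\quad \mathbf{1}^Ty=1,\quad y\ge0
\end{equation}
has an optimum $w^*\ge0$. Let $Y^*$ be the set of strategies $y$ that attain it.
\begin{enumerate}
\item[(a)] For all sufficiently small $\epsilon>0$, the set of optimal strategies of player 2 in $G_\epsilon$ is $Y^*$.
\item[(b)] A profile $(x,y)$ is an OPE if and only if $x$ is optimal in $G$ and $y\in Y^*$.
\end{enumerate}
In particular, an OPE exists, and every OPE is a Nash equilibrium.
\end{theorem}

\begin{proof}
Measure payoffs by $M$, so that $G$ has value 0, and write $|p|$ for the sum of the entries of $p$. Program~\eqref{eq:primal} is feasible with $w=0$, and it is bounded because some $d_s$ is positive. Its dual supplies a vector $z$ with
\[
z\ge0,\qquad d^Tz=1,\qquad z^TMy\le w^*\ \text{ for every strategy }y.
\]
Fix $0<\epsilon<1/|z|$ and any optimal strategy $x$ of player 1 in $G$. A vector $p\ge0$ with $|p|\le1$ and $d^Tp=\epsilon$ can be filled out to a legal strategy $\widehat p=p+(1-|p|)x$. Since $x$ is optimal, this costs player 1 nothing: $\widehat p^{\,T}My\le p^TMy$ for every $y$.

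(a) The strategy $\widehat{\epsilon z}$ concedes at most $\epsilon w^*$. Each $y\in Y^*$ earns at least $w^*d^Tx'\ge\epsilon w^*$ against every legal $x'$. So $G_\epsilon$ has value $\epsilon w^*$, and all these strategies are optimal in it.

Conversely, let $y$ be optimal in $G_\epsilon$. Let $s$ be any row and $e_s$ its unit vector. For small $\delta>0$, the vector $p=\delta e_s+(\epsilon-\delta d_s)z$ has $p\ge0$, $|p|\le1$ and $d^Tp=\epsilon$. Hence
\[
\epsilon w^*\ \le\ \widehat p^{\,T}My\ \le\ \delta(My)_s+(\epsilon-\delta d_s)w^*,
\]
which gives $(My)_s\ge w^*d_s$. Thus $y\in Y^*$.

(b) For $y\in Y^*$, the equilibria $(\widehat{\epsilon z},y)$ tend to $(x,y)$ as $\epsilon\to0$, so $(x,y)$ is an OPE. Conversely, in any equilibrium of $G_\epsilon$, player 2's strategy lies in the closed set $Y^*$ and player 1's strategy concedes at most $\epsilon w^*$. In a limit, player 2's strategy therefore lies in $Y^*$, and player 1's concedes at most 0 and so is optimal in $G$.

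Finally, $Y^*$ is nonempty, and its members are optimal in $G$ because $My\ge w^*d\ge0$.
\end{proof}

The matrix $M$ may be exponentially large. To obtain an algorithm we write~\eqref{eq:primal} in sequence form.

\begin{corollary}
\label{co:alg}
Given a finite two-player zero-sum game tree with perfect recall, rational payoffs and chance probabilities, and an observation, an OPE can be computed in polynomial time by solving two linear programs.
\end{corollary}

\begin{proof}
The usual sequence-form program gives $v$ and an optimal plan for player 1. If $y$ has plan $\mathbf{x}_2$, then $My\ge wd$ says that the minimum of $(\mathbf{A}_2^T\mathbf{x}_2-w\mathbf{c})^T\mathbf{x}_1$ over all plans $\mathbf{x}_1$ is at least $v$. Replacing this minimum by its dual turns~\eqref{eq:primal} into
\begin{equation}
\label{eq:seq}
\begin{aligned}
\max_{\mathbf{x}_2,\mathbf{q},w}\quad & w\\
\text{s.t.}\quad & \mathbf{F}_1^T\mathbf{q}+w\mathbf{c}\le\mathbf{A}_2^T\mathbf{x}_2,\qquad \mathbf{f}_1^T\mathbf{q}\ge v,\\
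&\mathbf{F}_2\mathbf{x}_2=\mathbf{f}_2,\qquad \mathbf{x}_2\ge\mathbf{0},
\end{aligned}
\end{equation}
which has polynomial size. By Theorem~\ref{th:main}(b), the two plans form an OPE.
\end{proof}

Ganzfried's trembling program is player 2's maximin problem in $G_\epsilon$ with the inner minimum dualized. Theorem~\ref{th:main} therefore contains his statement that limit points of its solutions are OPE strategies. Indeed, for small $\epsilon$ its solutions already lie in the closed set $Y^*$.

The description is especially simple in a \emph{one-step game}. Here player 1 privately learns a type $\tau$, drawn with probability $\pi_\tau>0$, and takes an action. Player 2 sees only the action and replies. Observing action $b$ imposes the constraint $\sum_\tau\Pr(b\mid\tau)\ge\epsilon$. Given player 2's strategy, define the \emph{loss} $g_\tau(a)\ge0$ as the amount by which action $a$ falls short of a best response for type $\tau$.

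\begin{corollary}
\label{co:onestep}
In a finite zero-sum one-step game with observed action $b$, the OPE strategies of player 2 are those that maximize $\min_\tau\pi_\tau g_\tau(b)$ among player 2's optimal strategies.
\end{corollary}

\begin{proof}
In~\eqref{eq:primal} we may restrict to $w\ge0$, and hence to optimal $y$. A best response to such a $y$ concedes exactly 0. So if $s$ assigns action $s_\tau$ to type $\tau$, then $(My)_s=\sum_\tau\pi_\tau g_\tau(s_\tau)$, while $d_s$ counts the types with $s_\tau=b$. If $\pi_\tau g_\tau(b)\ge w$ for all $\tau$, summing gives $My\ge wd$. For the converse, take the row in which $\tau$ plays $b$ and all other types best respond.
\end{proof}

The concept is also proposed in~\cite{Ganzfried23} for general-sum and multiplayer games, with a constraint $d^Tx_i\ge\epsilon$ for each observation of a player $i$. For completeness we record that existence and the Nash property hold there too. The argument is the classical one for perfect equilibrium~\cite{Selten75}, and its second half appears in~\cite{Ganzfried23}. We claim no simplification of it, and nothing else here depends on it.

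\begin{proposition}
Every finite game with perfect recall and finitely many observations has an OPE, and each OPE is a Nash equilibrium.
\end{proposition}

\begin{proof}
Let $\bar x_i$ be player $i$'s uniform mixed strategy. For small $\epsilon$, the strategy $(1-\sqrt\epsilon)x_i+\sqrt\epsilon\,\bar x_i$ is legal for every $x_i$. The legal sets are thus nonempty polytopes. Nash's theorem~\cite{Nash51}, applied with their vertices as pure strategies, gives an equilibrium of $G_\epsilon$, and compactness gives a limit point. Every deviation $x_i$ is a limit of the legal strategies above, so by continuity none is profitable at any such limit point.
\end{proof}

\section{No-limit poker}
\label{se:poker}

In the \emph{no-limit clairvoyance game}~\cite{Chen06,Ganzfried23} with integer stack $n\ge1$, each player antes $\frac12$. Player 1 privately receives a winning hand $W$ or a losing hand $L$, with equal probability, and bets $b\in\{0,\dots,n\}$. Player 2 calls a positive bet $b$ with probability $\alpha_b$ and otherwise folds. A bet of 0, or \emph{check}, goes to showdown, so we set $\alpha_0=1$.

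Betting $b$ earns $\frac12+b\alpha_b$ with $W$ and $\frac12-(1+b)\alpha_b$ with $L$. Put
\[
g_W(b)=\frac{n}{n+1}-b\alpha_b,\qquad g_L(b)=(1+b)\alpha_b-1,
\]
and note that $g_L(0)=0$. If $W$ bets $b$ and $L$ bets $b'$, player 2's payoff is $\frac12\bigl(g_W(b)+g_L(b')\bigr)-\frac{n}{2(n+1)}$. We may therefore regard player 2 as maximizing the expected \emph{score} $g_W(b)+g_L(b')$.

Let $\xi_b$ be the balanced strategy of~\cite{Chen06}, in which $W$ bets $b$, and $L$ bets $b$ with probability $\frac{b}{1+b}$ and otherwise checks. Its score does not depend on $\alpha$:
\begin{equation}
\label{eq:identity}
g_W(b)+\frac{b}{1+b}\,g_L(b)\ =\ \frac{n}{n+1}-\frac{b}{1+b}\ \ge\ 0 .
\end{equation}
The three propositions below all rest on this identity.

\begin{proposition}
\label{pr:nash}
The Nash equilibria of the clairvoyance game are the profiles $(\xi_n,\alpha)$ with $g_W,g_L\ge0$, that is, with
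\[
\frac{1}{1+b}\le\alpha_b\le\frac{n}{b(n+1)}\qquad(1\le b\le n).
\]
For these $\alpha$, the functions $g_W$ and $g_L$ are the losses of the two hands.
\end{proposition}

\begin{proof}
By~\eqref{eq:identity}, $\xi_n$ holds the score to 0. The intervals are nonempty, and any $\alpha$ in them guarantees 0. So all the listed strategies are optimal.

If $\alpha$ is optimal, then $\xi_n$ is a best response to it, so the actions used by $\xi_n$ minimize $g_W$ and $g_L$. Hence $\min g_L=g_L(n)=g_L(0)=0$, and then $\min g_W=g_W(n)=0$ by~\eqref{eq:identity}. Thus $g_W$ and $g_L$ are nonnegative and are the losses.

An optimal strategy of player 1 best responds to an optimal $\alpha$ chosen strictly inside the intervals for $0<b<n$. So $W$ bets $n$, and $L$ bets $n$ with some probability $\beta$ and otherwise checks. Against an arbitrary $\alpha$ the score is then $(\beta-\frac{n}{n+1})\,g_L(n)$. Player 2 can give $g_L(n)$ either sign, so optimality forces $\beta=\frac{n}{n+1}$.
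\end{proof}

For $n=2$ the equilibria have $\alpha_2=\frac13$ and $\alpha_1\in[\frac12,\frac23]$. One family of trembles shows that the other refinements keep all of them. Its orders of magnitude $1,t,t^2$ are taken from Ganzfried's proof of properness.

\begin{proposition}
\label{pr:others}
For $n=2$, each Nash equilibrium is an extensive-form proper equilibrium, an EFTHPE, a QPE, and an OSQPE with player 2 as the machine.
\end{proposition}

\begin{proof}
Let $(\xi_2,\alpha)$ be an equilibrium. For $0<t\le\frac14$, put $\sigma_t=(1-t-t^2)\xi_2+t\xi_1+t^2\xi_0$. The profiles $(\sigma_t,\alpha)$ are completely mixed and tend to $(\xi_2,\alpha)$. By~\eqref{eq:identity}, player 2's payoff against $\sigma_t$ does not depend on the calling probabilities, so player 2 is indifferent after both bets. Since $\xi_2$ best responds to $\alpha$ with each hand, the limit is a QPE.

Hand $W$ bets $2,1,0$ with probabilities $1-t-t^2,\ t,\ t^2$, and its losses are $0\le g_W(1)<g_W(0)$ in that order. Hand $L$ bets 1 with probability $t/2$, and each of its other actions has loss 0 and probability at least $\frac13$. So $(\sigma_t,\alpha)$ is $2t$-proper, and the limit is both extensive-form proper and an OSQPE.

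For EFTHPE, bound the three actions unused by $\xi_2$ below by their probabilities under $\sigma_t$, and bound all other actions of both players below by $t$. The profile $(\sigma_t,\alpha)$ meets these bounds and exceeds them only on best responses. It is therefore an equilibrium of the perturbed game.
\end{proof}

\begin{proposition}
\label{pr:ope}
After an observed bet $b\in\{1,\dots,n\}$, the OPEs of the clairvoyance game are exactly the Nash equilibria with
\[
\alpha_b=\frac{2n+1}{(n+1)(2b+1)}.
\]
In particular, for $n=2$ and $b=1$ the OPE is unique and has $\alpha_1=\frac59$.
\end{proposition}

\begin{proof}
By Theorem~\ref{th:main}(b) and Corollary~\ref{co:onestep}, we must maximize $\min\{g_W(b),g_L(b)\}$ over the equilibria of Proposition~\ref{pr:nash}. Both terms depend only on $\alpha_b$, the first strictly decreasing and the second strictly increasing. They are equal at the stated value. Their common value there is nonnegative by~\eqref{eq:identity}, so this point lies in the equilibrium interval and is the unique maximizer.
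\end{proof}

\section{Conclusion}
\label{se:conc}

In a finite two-player zero-sum game with perfect recall, an observable perfect equilibrium pairs any optimal strategy of the observed player with any solution of the linear program~\eqref{eq:primal}. The dual of that program supplies the trembles. This description gives existence, a polynomial-time algorithm for rational data, and the calling probabilities in the clairvoyance game. It relies on the game having a value, so for general-sum and multiplayer games we have shown only existence and the Nash property. We have not tested how the two linear programs compare in practice with the trembling algorithm.

\end{document}
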